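\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\DL}{\mathcal{DL}_{\mathbf{D}}^{4,\!\times}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\Br}{\mathsf{Br}}

\title{A gap in the number of models of $\DL$-terminologies without data types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study how far one can lower the cost of the KE-tableau method of Cantone, Nicolosi-Asmundo, and Santamaria for higher order conjunctive query answering in the description logic $\DL$. For a fixed terminology and $k$ individuals, their bound on the number of models constructed is $2^{O(k^r)}$, where $r$ grows with the role chains and the cardinality restrictions.

We prove that every terminology without data types has either $2^{\Theta(k^2)}$ or at most $2^{k^{1+o(1)}}$ models on $k$ elements, and that one can decide which case holds. In the second case, every ABox of literals over the concept and role names of the terminology has a complete KE-tableau with at most $2^{k^{1+o(1)}}$ branches, from which answer sets can be read. In the first case, if all role names have named complements, complete tableaux need $2^{\Omega(k^2)}$ branches in the worst case. Finally, for every $d\ge1$ we construct a terminology for which the number of models and the optimal worst-case tableau size are both $2^{k(\log k)^{d+o(1)}}$.
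\end{abstract}

\section{Introduction}

Computable Set Theory has led to description logics that restrict existential quantification and, in exchange, treat roles very liberally. The logic $\DL$ admits Boolean operations on roles, products of concepts, and role chain axioms subject to no regularity condition.

In \cite{CNS}, Cantone, Nicolosi-Asmundo, and Santamaria approach its Higher Order Conjunctive Query Answering (HOCQA) problem through a translation into the set-theoretic fragment $\mathsf{4LQS^R}$. They build a KE-tableau whose open branches describe the models of the knowledge base, and match the query against each branch. For a fixed terminology and $k$ individuals, they bound the number of branches by $2^{O(k^r)}$, where $r$ is the length of the longest quantifier prefix in the translation. As there are only $O(k^2)$ ground atoms, $r$ can always be replaced by $2$. Some terminologies do much better: an equivalence relation has $2^{O(k\log k)}$ interpretations on $k$ elements, against $2^{\Theta(k^2)}$ for a transitive role. Which exponents between $1$ and $2$ occur?

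We show that, for terminologies without data types, none does. The number of models is either $2^{\Theta(k^2)}$ or at most $2^{k^{1+o(1)}}$, and a finite test tells the cases apart (Theorem~\ref{gap}). Thus any improvement on the quadratic exponent, however slight, yields an almost linear one. The same gap holds for the optimal worst-case size of complete KE-tableaux, provided that role names have named complements (Theorem~\ref{tab}). The factor $k^{o(1)}$ cannot be replaced by any fixed power of $\log k$, even for role chains of length three (Theorem~\ref{hier}).

The gap belongs to the description logic and not to the set-theoretic fragment hosting it. Graphs without $4$-cycles are defined by a purely universal $\mathsf{4LQS^R}$-formula with four quantifiers, and there are $2^{\Theta(k^{3/2})}$ of them \cite{KW}.

The closest earlier results concern the growth of classes closed under substructures. Such a class has either $2^{\Theta(k^2)}$ members on $k$ elements or at most $2^{k^{2-\varepsilon}}$, for \emph{some} $\varepsilon>0$. This was proved for graphs by Alon, Balogh, Bollob\'as, and Morris \cite{ABBM}, and for binary relational signatures it is a case of a theorem of Terry \cite{Terry}. In that generality the gap cannot be widened, and the growth may oscillate \cite{BBW,LT}. Macpherson \cite{Mac} obtained a gap as wide as ours for the finite substructures of a homogeneous structure in a finite relational language. His setting requires amalgamation, which the models of a terminology need not have.

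Our main tool says that an edge-coloured complete graph either contains all the short closed walks of a certain bipartite pattern or has an almost linear cover by monochromatic rectangles (Theorem~\ref{cover}). Related almost linear bounds are known for the Zarankiewicz problem under geometric or model-theoretic hypotheses \cite{BCSTT,CH,GMMTY,Tong}. Our lower bound in Theorem~\ref{hier} uses point--box incidence graphs whose existence is due to Chazelle \cite{Chaz}, as observed by Chan and Har-Peled \cite{CH}.

\section{Preliminaries}

\subsection{The logic $\DL$ and cyclic theories}

By a \emph{terminology} we mean the union of a finite RBox and a finite TBox of $\DL$ \cite{CNS} without data types or concrete roles. Concept and role terms are given by
\begin{align*}
C&\longrightarrow A\mid\top\mid\bot\mid\neg C\mid C\sqcup C\mid C\sqcap C\mid\{a\}\mid\exists R.\mathit{Self}\mid\exists R.\{a\},\\
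R&\longrightarrow S\mid R^-\mid\neg R\mid R\sqcup R\mid R\sqcap R\mid R_{C|}\mid R_{|C}\mid R_{C|C}\mid id(C)\mid C\times C,
\end{align*}
where subscripts restrict the domain or the range, and the universal role is $\top\times\top$. Under the usual semantics, every term is defined by a quantifier-free formula. The axioms fall into three groups:
\begin{itemize}
\item inclusions and equivalences of terms, $C\sqsubseteq\forall R.C'$, $\exists R.C\sqsubseteq C'$, and symmetry, asymmetry, reflexivity, irreflexivity, and disjointness of roles;
\item role chain axioms $R_1\ldots R_m\sqsubseteq R$, including transitivity;
\item functionality, $C\sqsubseteq{\le_m}R.C'$, and ${\ge_m}R.C\sqsubseteq C'$.
\end{itemize}

Fix a finite signature of constants and of unary and binary predicates. A \emph{cyclic theory} is a finite set of sentences of the forms
\begin{gather}
\neg\exists x_1\ldots\exists x_m\,\bigl(\alpha_1(x_1,x_2)\wedge\alpha_2(x_2,x_3)\wedge\ldots\wedge\alpha_m(x_m,x_1)\bigr),\label{cyc}\\
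\forall x\,\exists^{\le m}y\ \alpha(x,y),\label{deg}
\end{gather}
where $\alpha,\alpha_1,\ldots,\alpha_m$ are quantifier-free and may contain equality and constants. Every terminology is a cyclic theory. Indeed, the axioms of the first group are universal sentences with at most two variables, and so have the form (\ref{cyc}) with $m=2$. A chain axiom has the form (\ref{cyc}), with the last conjunct defining $\neg R^-$. The third group has the form (\ref{deg}).

We write $\Mod_\T(k)$ for the number of models of $\T$ with domain $\{1,\ldots,k\}$, and $k_0$ for the number of constants. All asymptotic notation may depend on $\T$.

\subsection{KE-tableaux and higher order queries}

A \emph{knowledge base over} a terminology $\T$ consists of $\T$ and an ABox of ground literals, built from equality and the concept and role names of $\T$. A \emph{HO conjunctive query} $Q$ is a conjunction of possibly negated assertions in which variables may stand for individual, concept, or role names. As in \cite{CNS}, its \emph{answer set} consists of the substitutions $\sigma$ such that $Q\sigma$ holds in some model of the knowledge base. Queries and substitutions use only names of the knowledge base.

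Following \cite{CNS}, compound terms in $\T$ receive fresh names and the axioms are written as universal clauses. This does not change $\Mod_\T$. We omit the bookkeeping formulae that separate individuals from data values.

A \emph{KE-tableau} starts with the ABox and all instances of the clauses on the individual names. The E-rule adds a literal of a clause when the complements of its other literals are on the branch. The PB-rule splits a branch on a literal and its complement. Names linked by equalities on a branch may be replaced there by a common representative. A branch is \emph{closed} if it contains complementary literals or some $\neg(x=x)$. A tableau is \emph{complete} if each open branch contains a literal of each of its clauses and no equality between distinct names.

We let $\Br_\T(k)$ be the least number such that every knowledge base over $\T$ with $k$ individual names has a complete tableau with at most that many branches.

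\subsection{Coloured graphs and templates}

Let $\Gamma$ be a finite set of \emph{colours} with an involution $t\mapsto t^-$, some colours being designated as \emph{loop colours}. A \emph{coloured graph} is a finite set $W$ with a map $\chi:W\times W\to\Gamma$ such that $\chi(y,x)=\chi(x,y)^-$, and $\chi(x,y)$ is a loop colour exactly when $x=y$. A walk \emph{spells} the sequence of the colours of its steps. A sequence $y_1,\ldots,y_m$ of distinct vertices is \emph{$t$-homogeneous} if $\chi(y_r,y_s)=t$ for all $r<s$.

A \emph{cover} is a family of nonempty monochromatic rectangles $A\times B$ whose union is the set of pairs of distinct vertices. Its \emph{weight} is the sum of the numbers $|A|+|B|$.

A \emph{template} is a tuple $\tau=(i,j,a,b)$ of non-loop colours with $a\ne b$. A \emph{$\tau$-graph} has two disjoint \emph{sides}, an $i$-homogeneous sequence $U$ and a $j$-homogeneous sequence $V$. Each pair of $U\times V$ is coloured $a$ or $b$ arbitrarily, and loops are ignored. A \emph{$\tau$-word} is a word spelled in some $\tau$-graph by a closed walk whose consecutive vertices are distinct.

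\begin{definition}
A coloured graph \emph{imitates $\tau=(i,j,a,b)$ up to $\ell$} if
\begin{itemize}
\item[(I1)] every $\tau$-word of length at most $\ell$ is spelled by one of its closed walks;
\item[(I2)] for each $t$ among $i,j,a,b$ and their converses, some vertex $x$ has $\chi(x,y)=t$ for more than $\ell$ vertices $y$.
\end{itemize}
\end{definition}

Given a cyclic theory $\T$, we take as colours the complete atomic types of pairs of \emph{unnamed} elements, that is, elements not denoted by constants. These types include all atoms involving constants. The unnamed elements of a finite structure $\M$ then form a coloured graph $G(\M)$.

A template is \emph{coherent} if its colours agree on the atoms involving only constants, prescribe a single $1$-type for the elements of $U$, and prescribe a single $1$-type for those of $V$. Each $\tau$-graph, together with the named elements, then determines a structure. We call $\tau$ \emph{admissible} for $\T$ if it is coherent and all these structures are models of $\T$.

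\section{The number of models of a terminology}

\begin{theorem}\label{gap}
Let $\T$ be a cyclic theory, for instance a $\DL$-terminology without data types.
\begin{enumerate}
\item If $\T$ has an admissible template, then $\Mod_\T(k)=2^{\Theta(k^2)}$.
\item Otherwise, $\Mod_\T(k)\le 2^{k^{1+o(1)}}$.
\end{enumerate}
It is decidable, given $\T$, which case holds.
\end{theorem}

Theorem~\ref{gap} rests on the following result, proved in Sects.~\ref{measure}--\ref{several}, and on a lemma that turns imitation into admissibility.

\begin{theorem}\label{cover}
Fix $\Gamma$, $\ell\ge3$, and $\varepsilon>0$. For all sufficiently large $n$, every coloured graph with $n$ vertices imitates some template up to $\ell$ or has a cover of weight at most $n^{1+\varepsilon}$.
\end{theorem}

\begin{lemma}\label{transfer}
Let $\ell\ge3$ be at least twice every number $m$ in the axioms (\ref{cyc}) and (\ref{deg}) of $\T$. If $\M$ is a finite model of $\T$ and $G(\M)$ imitates $\tau$ up to $\ell$, then $\tau$ is admissible.
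\end{lemma}
\begin{proof}
The $\tau$-words $iii^-$, $iaa^-$, $ibb^-$, $jjj^-$, $ja^-a$, and $jb^-b$ are spelled in $G(\M)$. Hence $\tau$ is coherent, and its $1$-types occur in $\M$. Let $\M'$ be the structure determined by a $\tau$-graph. We identify its named part with that of $\M$.

Suppose that $x_1,\ldots,x_m$ violate (\ref{cyc}) in $\M'$. For a contradiction, it suffices to find a cyclic sequence in $\M$ whose consecutive pairs have the same atomic types. We may merge consecutive repetitions and restore them afterwards. If no $x_s$ is named, the sequence is a single vertex or spells a $\tau$-word, and it has a copy in $\M$. Otherwise the named entries cut it into walks of the $\tau$-graph. Each such walk is a single vertex or, followed by its reverse, spells a $\tau$-word of length at most $2m$. So it has a copy in $G(\M)$. The copies attach correctly to the named entries, because $1$-types determine the relations with named elements.

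Suppose now that $x$ violates (\ref{deg}) in $\M'$. If all its $\alpha$-successors are named or equal to $x$, their number depends only on the $1$-type of $x$, and $\M$ violates (\ref{deg}) too. Otherwise $\alpha(x,y)$ holds for some unnamed $y\ne x$. If $x$ is unnamed, then (I2) for the colour of $(x,y)$ gives a violation in $\M$. If $x$ is named, we again get a violation, since by (I2) more than $\ell$ elements of $\M$ have the $1$-type of $y$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{gap}]
An admissible template yields at least $2^{\lfloor(k-k_0)^2/4\rfloor}$ models for $k\ge k_0+2$, and there are only $2^{O(k^2)}$ structures. This proves the first statement.

Suppose that no template is admissible, and fix $\varepsilon>0$. By Lemma~\ref{transfer} and Theorem~\ref{cover}, for large $k$ the graph of every model of size $k$ has a cover of weight at most $k^{1+\varepsilon}$. Such a cover, with its colours, can be written with $O(k^{1+\varepsilon}\log k)$ bits. It determines the model, once the values of the constants are given. The second statement follows.

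Finally, the axioms are equivalent to universal sentences with at most $r$ variables, for a computable $r$. So it suffices to test each of the finitely many templates on the $\tau$-graphs with $r$ vertices on each side.\qed
\end{proof}

The plan for Theorem~\ref{cover} is as follows. From a graph with no light cover we extract a measure on pairs such that every rectangle of non-negligible mass contains the same colours, of which there are at least two. We then restrict the measure until the densities of all short walks are stable. If one colour dominates, it forms a template with the next densest colour. Otherwise we find a template by examining how a random vertex splits the measure.

\subsection{A stable measure}\label{measure}

Assume that Theorem~\ref{cover} fails. Take a sequence of counterexamples whose sizes $n$ tend to infinity, and fix a non-principal ultrafilter on its indices. Sets and numbers below depend on the index, unless they are called constant. Statements are meant for almost all indices, and limits, including $o(1)$, are taken along the ultrafilter. A choice among boundedly many alternatives, such as a colour, can then be assumed constant.

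A nonnegative number is \emph{negligible} if it is at most $n^{-\delta}$ for some constant $\delta>0$. Otherwise it is at least $n^{-o(1)}$, and we call it \emph{substantial}. The same words apply to sets through their measure. Measuring sets by exponents in this way is borrowed from pseudofinite dimension theory \cite{Hru}.

\begin{lemma}\label{dual}
There are disjoint vertex sets $U,V$ and a probability measure $\gamma$ on $U\times V$, with all positive values at least $n^{-5}$, such that:
\begin{itemize}
\item[(P1)] the set $\Lambda$ of colours of $U\times V$ has at least two elements, and every substantial rectangle contains all of them;
\item[(P2)] if rectangles with pairwise disjoint row sets and pairwise disjoint column sets have substantial total mass, then one of them is substantial.
\end{itemize}
\end{lemma}
\begin{proof}
Finding a lightest cover is a weighted set cover problem on fewer than $n^2$ elements. Its optimum is at most $1+2\ln n$ times the fractional optimum \cite{Chv}. By linear programming duality, there is a weight function $g\ge0$ on pairs of distinct vertices, of total weight at least $n^{1+\varepsilon}/(1+2\ln n)$, with $g(A\times B)\le|A|+|B|$ for all monochromatic rectangles. In particular $g\le2$. Replace the values below $n^{-2}$ by $0$, losing weight at most $1$.

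Call a nonempty rectangle with disjoint sides \emph{rich} if $g(A\times B)\ge n^{\delta}(|A|+|B|)$ for some constant $\delta>0$. Rich rectangles exist, since a random bipartition retains a quarter of the weight on average. Choose one with the fewest colours, and let $\Lambda$ be its set of colours and $\delta$ its constant. Then $|\Lambda|\ge2$.

Put $\theta=\delta/2$, and let $U\times V$ be a nonempty subrectangle of it maximizing $g(A\times B)/(|A|+|B|)^{1+\theta}$. The maximum is at least $n^{\theta}$, so $g(U\times V)\ge n^\theta(|U|+|V|)$. Let $\gamma$ be the normalized restriction of $g$ to $U\times V$. Its positive values are at least $n^{-2}/(2n^2)\ge n^{-5}$. Every substantial rectangle is rich, and (P1) follows from the minimality of $\Lambda$.

By maximality, $\gamma(A\times B)^{1/(1+\theta)}\le(|A|+|B|)/(|U|+|V|)$. For rectangles $R_s$ as in (P2), this gives $\sum_s\gamma(R_s)\le\max_s\gamma(R_s)^{\theta/(1+\theta)}$, which proves (P2).\qed
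\end{proof}

From now on, a \emph{letter} is a colour together with an initial and a final side, each of them $U$ or $V$. A \emph{word} is a sequence of letters with matching sides, and $w^-$ is the word spelled by reversing a walk that spells $w$. A \emph{cross letter} is a colour of $\Lambda$ leading from $U$ to $V$, or the converse of one.

For a substantial rectangle $R$, let $\mu_R$ be the measure on $U\cup V$ formed by the two marginals of $\gamma$ conditioned on $R$. Thus each side has measure $1$. For a nonempty word $w$, let $E_w(R)$ be the set of pairs of endpoints of the walks that spell $w$ inside the support of $\mu_R$. Put
\[
p_w(R)=(\mu_R\times\mu_R)(E_w(R)),\qquad e_w(R)=\lim\bigl(-\log_n p_w(R)\bigr)\in[0,10]\cup\{\infty\}.
\]
If $R'\subseteq R$ is substantial, then $\mu_{R'}\le\mu_R/\gamma(R')$, and so $e_w(R')\ge e_w(R)$.

\begin{lemma}\label{stable}
There is a substantial rectangle $R$ such that $e_w(R')=e_w(R)$ for every substantial rectangle $R'\subseteq R$ and every $w$ with $1\le|w|\le\ell$.
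\end{lemma}
\begin{proof}
The function $\Psi(R)=\sum_{1\le|w|\le\ell}\min(e_w(R),11)$ is bounded and does not decrease when $R$ shrinks. Choose substantial rectangles $R_1\supseteq R_2\supseteq\ldots$ such that $\Psi(R_{m+1})$ is within $1/m$ of the supremum of $\Psi$ on the substantial subrectangles of $R_m$.

At the index $z$, let $R$ be $R_m$ for the largest $m\le z$ such that $R_1\supseteq\ldots\supseteq R_m$ and $\gamma(R_m)\ge n^{-1/m}$ hold at that index. Each constant $m$ satisfies these conditions at almost all indices. Hence $R$ is substantial and is contained in every $R_m$. For substantial $R'\subseteq R$, we get $\Psi(R')\le\Psi(R_{m+1})+1/m\le\Psi(R)+1/m$ for all $m$. So no exponent increases.\qed
\end{proof}

We condition $\gamma$ on this rectangle, discard the vertices of measure zero, and drop $R$ from the notation. Properties (P1) and (P2) are preserved, and Lemma~\ref{stable} adds:
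\begin{itemize}
\item[(P3)] if $A\times B$ is substantial, $1\le|w|\le\ell$, and $e_w<\infty$, then the pairs joined by a walk spelling $w$ inside $A\cup B$ have $(\mu\times\mu)$-measure at least $n^{-e_w-o(1)}$.
\end{itemize}
Below, \emph{mass} and substantiality of rectangles refer to $\gamma$, while \emph{measure} refers to $\mu$ or $\mu\times\mu$. Note that $\gamma(A\times V)=\mu(A)$, and that deleting a vertex set $X$ lowers the mass of a rectangle by at most $\mu(X)$.

We put $N_w(x)=\{y:(x,y)\in E_w\}$, and call a letter $t$ \emph{dense} if $e_t=0$. All cross letters have finite exponent, and at least one colour of $\Lambda$ is dense. The largest measure of a single vertex is negligible: otherwise its row or column would contain a substantial monochromatic rectangle, against (P1). In particular, loop letters are not dense.

\begin{lemma}\label{compose}
If $ww'$ is a word of length at most $\ell$ and $e_w,e_{w'}<\infty$, then $e_{ww'}\le\min(e_w,e_{w'})$.
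\end{lemma}
\begin{proof}
Fix a constant $\delta>0$. Let $X$ consist of the vertices $y$ on the initial side of $w'$ with $\mu(N_{w'}(y))<n^{-e_{w'}-\delta}$. Then $X$ is negligible, since otherwise restricting that side to $X$ would contradict (P3).

Let $Y$ consist of the vertices $x$ on the initial side of $w$ with $N_w(x)\subseteq X$. Restricting that side to $Y$ and deleting $X$ leaves no walk spelling $w$. By (P3), $Y$ is negligible too. Every other vertex $x$ of that side has $\mu(N_{ww'}(x))\ge n^{-e_{w'}-\delta}$. As $\delta$ is arbitrary, $e_{ww'}\le e_{w'}$. Reversing the words gives $e_{ww'}\le e_w$.\qed
\end{proof}

The next lemma shows that a cross letter enlarges a sparse relation by a polynomial factor.

\begin{lemma}\label{growth}
Let $c$ be a cross letter and $t$ a letter with $0<e_t<\infty$. If $ct$ is a word, then $e_{ct}<e_t$. If $tc$ is a word, then $e_{tc}<e_t$.
\end{lemma}
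\begin{proof}
By reversal and by the symmetry of (P1)--(P3), it suffices to treat $ct$ with $c$ leading from $U$ to $V$. Suppose that $e_{ct}\ge e_t$. On the final side of $t$, let $H=\{z:\mu(N_{t^-}(z))>4p_t\}$, so that $\mu(H)\le1/4$. For $u\in U$ and $v\in V$, put
\[
S(u)=N_{ct}(u),\qquad T(v)=N_t(v)\setminus H.
\]
Whenever $\chi(u,v)=c$, we have $T(v)\subseteq S(u)$.

Let $\sigma$ be a median of $\mu(T(v))$ with respect to $\mu$. Restrict $V$ to the vertices with $\mu(T(v))\le\sigma$ and delete $H$. The resulting rectangle has mass at least $1/4$, and the $t$-pairs among its vertices have measure at most $\sigma$. By (P3), $\sigma\ge n^{-e_t-o(1)}$. Thus, for $\eta=\max(\sigma,4p_{ct})$, the ratio $\sigma/\eta$ is substantial.

Put $A=\{u:\mu(S(u))\le\eta\}$ and $B=\{v:\mu(T(v))\ge\sigma\}$. Then $\mu(A)\ge3/4$ and $\mu(B)\ge1/2$, so $\gamma(A\times B)\ge1/4$. One of the following conditions therefore holds on a subset of $A\times B$ of mass at least $1/8$.

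\smallskip\noindent\emph{Case 1: $\mu(T(v)\setminus S(u))\ge\mu(T(v))/2$.} Form a random set $Z$ by including each vertex $z$ independently with probability $1-\exp(-\mu(z)/\eta)$. The rectangle
\[
\{u:S(u)\cap Z=\emptyset\}\times\{v:T(v)\cap Z\ne\emptyset\}
\]
omits the colour $c$. Each pair under consideration belongs to it with probability at least $\exp(-1)\bigl(1-\exp(-\sigma/(2\eta))\bigr)$, which is substantial. Some choice of $Z$ thus contradicts (P1).

\smallskip\noindent\emph{Case 2: $\mu(T(v)\cap S(u))\ge\mu(T(v))/2$.} We use min-wise sampling \cite{Bro}. Give the vertices $z$ independent exponential arrival times of rates $\mu(z)$. Let $f(u)$ and $f(v)$ be the earliest elements of $S(u)$ and of $T(v)$, when these sets are nonempty. Each pair under consideration satisfies $f(u)=f(v)$ with probability
\[
\frac{\mu(S(u)\cap T(v))}{\mu(S(u)\cup T(v))}\ge\frac{\mu(T(v))/2}{\eta+\mu(T(v))}\ge\frac{\sigma}{4\eta}.
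\]
So, for some outcome, the rectangles $\{u:f(u)=z\}\times\{v:f(v)=z\}$ have substantial total mass. If such a rectangle is nonempty, then $z\notin H$ and its columns lie in $N_{t^-}(z)$. Its mass is then at most $4p_t$, which is negligible. This contradicts (P2).\qed
\end{proof}

We now find an imitated template. The letters of a $\tau$-word inherit their sides from the $\tau$-graph. A $\tau$-word of length at most $\ell$ that stays on one side can be spelled in any homogeneous sequence of length $\ell$ of the right colour, by copying the vertices of its walk in their order. Once such sequences are available, only the words that visit both sides need attention.

\subsection{The case of one dense colour}

\begin{lemma}\label{one}
If exactly one colour of $\Lambda$ is dense, the graph imitates a template up to $\ell$.
\end{lemma}
\begin{proof}
Let $b$ be the dense colour, and let $a\in\Lambda\setminus\{b\}$ have the least exponent. Then $0<e_a<\infty$, and the pairs of $U\times V$ not coloured $b$ have measure $n^{-e_a+o(1)}$. Call a letter $t$ \emph{thick} if $e_t\le e_a$, and \emph{thin} otherwise. Loop letters are thin. Indeed, a loop letter $t$ on $V$ of finite exponent has $E_{at}\subseteq E_a$, so $e_a\le e_{at}<e_t$ by Lemma~\ref{growth}. On $U$ we use $a^-$ in place of $a$.

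\smallskip\noindent\emph{Choice of $i$ and $j$.} For some constant $\delta>0$, the thin pairs within the two sides have total measure at most $n^{-e_a-2\delta}$. Put $\beta=n^{-e_a-\delta}$. Let $A\subseteq U$ and $B\subseteq V$ consist of the vertices whose thin neighbours on their own side, themselves included, have measure at most $\beta$. The complements of $A$ and $B$ are negligible.

Put $L=2\ell+1$, and let $r$ be the Ramsey number for cliques of size $L$ and $|\Gamma|$ colours. From any subset of $A$ or of $B$ of measure greater than $r\beta$, we can greedily pick $r$ distinct vertices pairwise joined by thick letters. The subset therefore contains a homogeneous sequence of length $L$ with a thick letter.

Call an $a$-pair $(u,v)\in A\times B$ \emph{central} if $u$ is the middle term of such a sequence inside $N_{a^-}(v)$. For each $v\in B$, the vertices $u\in A$ forming a non-central $a$-pair with $v$ have measure at most $r\beta$, since they contain no such sequence. By (P3), the central pairs thus have measure at least $n^{-e_a-o(1)}$. By averaging, there are $u_0\in A$ and a thick letter $i$ such that $(u_0,v)$ is central through an $i$-homogeneous sequence, for a set of $v\in B$ of measure greater than $r\beta$. This set contains a $j$-homogeneous sequence $v_1,\ldots,v_L$ with $j$ thick.

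We claim that $\tau=(i,j,a,b)$ is imitated. The sequences just found give (I2) for $i,j,a$ and their converses. For $b$ and $b^-$, it holds because $b$ is dense and single vertices are negligible. For (I1), take a $\tau$-word of length at most $\ell$ visiting both sides, and count its cross letters equal to $b$ or $b^-$.

\smallskip\noindent\emph{There are none.} Up to rotation, the word is a product of factors $w\,a\,w'a^-$, where $w$ is a word over $i,i^-$ and $w'$ is a word over $j,j^-$, both possibly empty. We keep a current vertex $v$, initially $v_{\ell+1}$, and spell each factor from $u_0$ to $u_0$. First we spell $w$ along the sequence witnessing that $(u_0,v)$ is central, moving one place at each step. Then we go to $v$ by $a$. Next we spell $w'$ in the same manner along $v_1,\ldots,v_L$, and make its endpoint the current vertex. Finally we return to $u_0$ by $a^-$. As there are at most $\ell$ steps, we never run off a sequence.

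\smallskip\noindent\emph{There is exactly one.} Up to rotation and reversal, the word is $wb^-$, where $w$ leads from $U$ to $V$ and has only thick letters. Since $ab^-$ is not a $\tau$-word, $|w|\ge2$. So $w$ contains a cross letter next to another letter $t$. If $e_t<e_a$, then Lemma~\ref{compose} gives $e_w<e_a$. If $e_t=e_a$, then Lemmas~\ref{growth} and~\ref{compose} give the same inequality. Hence $E_w$ has larger measure than the set of pairs not coloured $b$. It contains a $b$-pair, which closes the walk.

\smallskip\noindent\emph{There are at least two.} Up to rotation, the word is $w\,t\,w't'$, with cross letters $t,t'\in\{b,b^-\}$ and possibly empty words $w,w'$. By Lemma~\ref{compose}, these words have finite exponent when nonempty. For a vertex $x$, let $D(x)$ be the set of vertices on the opposite side with which it does not form a $b$-pair. All but a negligible set of vertices satisfy $\mu(D(x))\le n^{-e_a/2}$. By (P3), some walk spelling $w$ has endpoints $x,x'$ with this property. By (P3) again, some walk spelling $w'$ avoids $D(x)\cup D(x')$. For an empty word, a single vertex serves as the walk. The letters $t$ and $t'$ join the two walks into the required closed walk.\qed
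\end{proof}

\subsection{The case of several dense colours}\label{several}

Draw $v\in V$ according to $\mu$, and then $u,u'\in U$ independently according to $\gamma$ conditioned on the column $v$. Both $(u,v)$ and $(u',v)$ have distribution $\gamma$. Independently, draw $v_0\in V$ according to $\mu$.

\begin{lemma}\label{pivot}
If at least two colours of $\Lambda$ are dense, then $\chi(u,v_0)\ne\chi(u',v_0)$ with substantial probability.
\end{lemma}
\begin{proof}
Let $\rho(u,u')$ be the measure of the columns on which the rows $u$ and $u'$ differ. Suppose that the expectation of $\rho(u,u')$ is at most $n^{-3\delta}$, for a constant $\delta>0$. By averaging, we can fix a row $u_v$ for each column $v$ so that $\rho(u,u_v)$ has expectation at most $n^{-3\delta}$ under $\gamma$.

Sample $\lceil n^{2\delta}\rceil$ columns independently according to $\mu$. Let $f(u)$ be the list of the colours of the row $u$ on the sample, and put $f(v)=f(u_v)$. The expected mass of the pairs with $f(u)\ne f(v)$ is at most $2n^{-\delta}$. The probability that some two rows with $\rho\ge n^{-\delta}$ get the same list is at most $n^2\exp(-n^\delta)$. Fix a sample for which no two such rows get the same list and the pairs with $f(u)=f(v)$ have mass at least $1/2$.

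By (P2), there is a substantial rectangle $A\times B$ with $f$ constant on $A$. Pick a row in $A$, and shrink $B$ so that this row has a single colour on $B$ while $A\times B$ stays substantial. All other colours now have measure at most $n^{-\delta}$ in $A\times B$. One of them is dense, contradicting (P3).\qed
\end{proof}

\begin{lemma}\label{two}
If at least two colours of $\Lambda$ are dense, the graph imitates a template up to $\ell$.
\end{lemma}
\begin{proof}
By Lemma~\ref{pivot}, there are colours $a\ne b$ and $j$ such that the event
\[
\chi(u,v_0)=a,\qquad\chi(u',v_0)=b,\qquad\chi(v_0,v)=j
\]
has substantial probability $s$. As $v_0$ is independent of the other vertices, the letters $a,b,j$ are dense. Fix a value of $v_0$ for which the conditional probability is at least $s$, and put $A_a=N_{a^-}(v_0)$, $A_b=N_{b^-}(v_0)$, and $B=N_j(v_0)$.

Repeatedly delete a vertex $y$ from one of these sets if the triples $(u,v,u')\in A_a\times B\times A_b$ through $y$ have total probability less than $s\mu(y)/4$. The total loss is at most $3s/4$. So the three remaining sets, which we call \emph{sites}, are substantial. For $A\in\{A_a,A_b\}$, $u\in A$, and $v\in B$, they satisfy
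\begin{equation}\label{trim}
\gamma(\{u\}\times B)\ge s\mu(u)/4,\qquad\gamma(A\times\{v\})\ge s\mu(v)/4.
\end{equation}

\noindent\emph{Choice of $i$.} By (P3), the $b$-pairs in $A_a\times B$ have substantial measure $s'$. The set $B'$ of the $v\in B$ with $\mu(A_a\cap N_{b^-}(v))\ge s'/2$ has measure at least $s'/2$. By (\ref{trim}), $A_b\times B'$ is substantial. Applying (P3) to $a$, we find $v_1\in B'$ such that both
\[
X=A_a\cap N_{b^-}(v_1)\qquad\text{and}\qquad Y=A_b\cap N_{a^-}(v_1)
\]
are substantial. Let $i$ be a colour whose pairs in $X\times Y$ have substantial measure. Then $i$ is a dense letter on $U$.

We claim that $\tau=(i,j,a,b)$ is imitated. Its four letters are dense, so they are not loops and (I2) holds. By (P3), every substantial $Z\subseteq U$ contains a vertex $z$ with $Z\cap N_i(z)$ substantial. Iteration gives an $i$-homogeneous sequence of length $\ell$, and the same argument applies to $j$.

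\smallskip\noindent\emph{Propagation.} Consider the following moves: $i$ or $i^-$ from a substantial subset of $U$ to itself; $j$ or $j^-$ from $B$ to itself; $a$ or $b$ from either of $A_a,A_b$ to $B$; and $a^-$ or $b^-$ from $B$ to either of $A_a,A_b$. If $S$ is all but a negligible part of the source of a move, then the move reaches from $S$ all but a negligible part of its target.

To see this, suppose that the unreached part $D$ is substantial. For a move within a side, $D\cap S$ is substantial, so by (P3) it contains a pair with the given letter. For a cross move, (\ref{trim}) shows that $S$ and $D$ form a substantial rectangle, which contains the given colour by (P1). In both cases a vertex of $D$ is reached, a contradiction.

\smallskip\noindent\emph{Spelling the words.} Take a closed walk of length at most $\ell$ visiting both sides of a $\tau$-graph. Start it at the visited vertex of $V$ that comes first in the $j$-homogeneous order. Its word is $t\,w\,t'$, with $t\in\{a^-,b^-,j\}$ and $t'\in\{a,b,j^-\}$.

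In our graph, $t$ leads from $v_0$ to every vertex of the corresponding site $A_a$, $A_b$, or $B$. Likewise, $t'$ leads to $v_0$ from every vertex of the corresponding site. It remains to spell $w$ from the first of these sites to the second. If $w$ is empty, then $t'=t^-$ and the sites coincide. Otherwise we assign the site $B$ to each maximal run of positions in $V$, assign $A_a$ or $A_b$ to each maximal run in $U$, and apply propagation. Only the first and the last run have a prescribed site. These prescriptions conflict only if the whole word is $a^-wb$ or $b^-wa$, with $w$ a nonempty word over $i,i^-$.

In this remaining case, after a reversal if necessary, $w=w'\,i\,w''$. By propagation, all but negligibly many vertices of $X$ end a walk spelling $w'$ inside $X$. Similarly, all but negligibly many vertices of $Y$ begin a walk spelling $w''$ inside $Y$. The $i$-pairs in $X\times Y$ have substantial measure, so some walk from $X$ to $Y$ spells $w$. The vertex $v_0$ closes it into $a^-wb$, and the vertex $v_1$ closes it into $b^-wa$.\qed
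\end{proof}

Lemmas~\ref{one} and~\ref{two} contradict the choice of the counterexamples. This proves Theorem~\ref{cover}, and with it Theorem~\ref{gap}.

\section{Bounds for KE-tableaux and the HOCQA problem}

An open branch may leave some atoms undecided and so stand for many models. Our tableau lower bounds therefore need a hypothesis. Call a terminology \emph{bivalent} if every role name occurs in an axiom $R'\equiv\neg R$ between role names. Any terminology becomes bivalent when complements are named, and this does not change $\Mod_\T$.

\begin{lemma}\label{branches}
Let $\T$ be a terminology and $k\ge2$.
\begin{enumerate}
\item For every knowledge base $\KB$ over $\T$ with $k$ individual names, a complete tableau can be built in time $k^{O(k)}(1+\max_{m\le k}\Mod_\T(m))$. Its open branches, with the substitutions applied to them, describe exactly the models of $\KB$ in which every element has a name, up to isomorphism.
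\item If $\T$ is bivalent, then $\Br_\T(k+k_0)\ge2^{-O(k)}\Mod_\T(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
List the names as $x_1,\ldots,x_k$, with those of $\T$ first. At stage $s=\max(1,k_0),\ldots,k$, apply the PB-rule on each surviving branch to all undecided atoms on $x_1,\ldots,x_s$, equalities included. If the literals on these names are inconsistent with the laws of equality, substituting representatives closes the branch. Otherwise they describe a structure with at most $s$ elements. If this structure is not a model of $\T$, some clause has the complements of all its literals on the branch, and the E-rule closes it.

At most $\sum_{m\le s}m^s\Mod_\T(m)$ branches survive stage $s$, and each produces $2^{O(s)}$ branches at the next stage. After stage $k$, every surviving branch contains a literal of each clause and describes a model of $\KB$. Substituting representatives makes the tableau complete. No model is lost, since the rules are sound. This proves the first statement.

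For the second, let the ABox assert that $k$ fresh names are pairwise distinct. Interpreting them as $1,\ldots,k$ turns each model counted by $\Mod_\T(k)$ into a model of the knowledge base. In any complete tableau, this model satisfies an open branch. That branch contains a literal of each of its instances of $R(x,y)\vee R'(x,y)$ and of $\neg R(x,y)\vee\neg R'(x,y)$, so it decides both atoms. Hence two of our models satisfying the same branch differ only in their concept names and constants. This leaves at most $2^{O(k)}k^{k_0}$ models for each branch.\qed
\end{proof}

The construction uses the rules of \cite{CNS}, but applies them in a different order from the procedure given there.

\begin{theorem}\label{tab}
Let $\T$ be a fixed $\DL$-terminology without data types.
\begin{enumerate}
\item If $\T$ has no admissible template, then $\Br_\T(k)\le2^{k^{1+o(1)}}$. Moreover, for a knowledge base over $\T$ with $k$ individual names, the answer set of a HO conjunctive query $Q$ with $h$ variables can be computed in time $2^{k^{1+o(1)}}(k+|\T|)^h\,|Q|^{O(1)}$.
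\item If $\T$ has an admissible template and is bivalent, then $\Br_\T(k)=2^{\Theta(k^2)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bounds on $\Br_\T$ follow from Theorem~\ref{gap} and Lemma~\ref{branches}. Since the axioms are universal and $Q\sigma$ is quantifier-free, restricting a model to the elements denoted by individual names preserves both. It therefore suffices to evaluate each of the at most $(k+|\T|)^h$ instances $Q\sigma$ on the open branches built in Lemma~\ref{branches}.\qed
\end{proof}

Next we show that there are infinitely many growth rates below the gap.

\begin{theorem}\label{hier}
For every integer $d\ge1$ there is a terminology $\T_d$, with role chains of length at most three and with no nominals or cardinality restrictions, such that both $\log\Mod_{\T_d}(k)$ and $\log\Br_{\T_d}(k)$ are
\[
\Omega\bigl(k(\log k/\log\log k)^d\bigr)\qquad\text{and}\qquad O\bigl(k(\log k)^d\bigr).
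\]
\end{theorem}
\begin{proof}
We use a concept name $P$, whose instances we call \emph{points}; the other elements are \emph{boxes}. For $s=0,\ldots,d$, we declare a role $O_s$ transitive and irreflexive, and add
\begin{gather*}
\top\times\top\sqsubseteq O_s\sqcup O_s^-\sqcup id(\top),\qquad L_s\sqcup H_s\sqsubseteq P\times\neg P,\\
(O_s)_{P|}\;L_s\sqsubseteq L_s,\qquad (O_s^-)_{P|}\;H_s\sqsubseteq H_s.
\end{gather*}
Thus $O_s$ is a linear order. For each box, $L_s$ selects an initial segment of the points and $H_s$ a final segment, leaving an interval. A point is \emph{incident} with a box if it lies in all $d+1$ intervals of that box. The axioms
\[
F_0\sqcup F_1\equiv(P\times\neg P)\sqcap\neg(L_0\sqcup H_0\sqcup\ldots\sqcup L_d\sqcup H_d),\qquad F_0\sqsubseteq\neg F_1
\]
label each incidence with $0$ or $1$. The axioms
\[
F_0\,F_0^-\,F_0\sqsubseteq\neg F_1,\qquad F_1\,F_1^-\,F_1\sqsubseteq\neg F_0
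\]
say that the labels on every $4$-cycle of incidences have even sum. We obtain $\T_d$ by naming the complements of these roles. By Lemma~\ref{branches}, it suffices to estimate $\Mod_{\T_d}$.

\smallskip\noindent\emph{Upper bound.} There are $k^{O(k)}$ choices for everything except the labels. Fix one, and apply the usual range tree decomposition in the orders $O_1,\ldots,O_d$. In each order, an interval splits into $O(\log k)$ dyadic intervals, and a point lies in $O(\log k)$ dyadic intervals. For each $d$-tuple of dyadic intervals, take the points lying in all of them and the boxes whose decompositions use all of them. The resulting subgraphs cover all incidences and have $O(k(\log k)^d)$ vertices in total.

Within one subgraph, each box is incident with an $O_0$-interval of its points. Record the label of the first incidence of each box. For each two consecutive points with a common box, record whether their labels at that box differ. By the parity condition, this does not depend on the box. These data determine all labels in the subgraph and take at most one bit per vertex. The upper bound follows.

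\smallskip\noindent\emph{Lower bound.} If the incidence graph has no $4$-cycle, every labelling gives a model. Such graphs with the required number of edges are known \cite{Chaz,CH}. For completeness we give a construction, based on the point sets of Faure \cite{Fau}.

Let $m\ge2$ and $K=\binom{m-1+d}{d}\ge d+1$, and choose a prime $q$ with $K\le q\le2K$. The points are the $q^m$ polynomials in $\mathbb{F}_q[X]$ of degree less than $m$. The order $O_s$ is lexicographic on their coefficients in powers of $X-s$, lowest power first. Every residue class modulo a power of $X-s$ is then an $O_s$-interval.

There are $K$ polynomials $\pi=\prod_{s=0}^d(X-s)^{m_s}$ of degree $m-1$. By the Chinese remainder theorem, each residue class modulo such a $\pi$ is an intersection of $d+1$ intervals, one in each order. We take all these classes as boxes. They are distinct affine lines $\{f+\lambda\pi:\lambda\in\mathbb{F}_q\}$, so two of them share at most one point. We obtain $Kq^{m-1}\le q^m$ boxes, $Kq^m$ incidences, and no $4$-cycle.

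For large $k$, take the largest $m$ with $2(2K)^m\le k$. Then $m=\Theta(\log k/\log\log k)$ and $K=\Theta(m^d)$. Place $\lfloor k/(2q^m)\rfloor$ copies of the configuration one after another in all orders, add empty boxes to reach $k$ elements, and extend the orders to the boxes arbitrarily. There are at least $kK/4$ incidences, and hence at least $2^{kK/4}$ models.\qed
\end{proof}

\section{Conclusions and future work}

We have examined the cost of answering queries by constructing all models of a $\DL$-knowledge base on its individuals. For a fixed terminology without data types, the exponent $r$ in the bound $2^{O(k^r)}$ of \cite{CNS} can be lowered either to exactly $2$ or to at most $1+o(1)$, and the two cases can be told apart effectively. For bivalent terminologies the same holds for optimal complete KE-tableaux. The lower bounds concern models and tableaux. They do not apply to algorithms that answer queries by other means.

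Our proof gives no explicit rate for the term $o(1)$. We do not know whether every terminology without an admissible template has $2^{O(k(\log k)^d)}$ models for some $d$ depending on the terminology, which would match Theorem~\ref{hier}. We also leave open whether chains of length two already allow a growth rate strictly between $2^{O(k\log k)}$ and $2^{\Theta(k^2)}$.

\end{document}
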